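# Minmax Theorems for Multiplayer Games without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Daskalakis extended the minmax theorem to separable zero-sum games, in which every payoff is a sum of payoffs from two-player games. We show that separability can be deduced from a weaker hypothesis. Suppose that no player's payoff has a term depending jointly on two other players who themselves interact. Then a zero-sum game is strategically equivalent to a pairwise zero-sum polymatrix game. This covers all separable zero-sum games, and also *all* zero-sum graphical games on triangle-free graphs, whatever their payoff tables. The equilibria of these games form a convex set, can be computed in polynomial time, and are approached by the time averages of no-regret play.

We then classify all *patterns* of payoff dependence, with any number of strategies per player. Convexity and no-regret convergence hold throughout the zero-sum games of a pattern exactly under the hypothesis above. Polynomial-time solvability extends to a larger family of patterns, which allows strategic interactions of every order. For each remaining pattern, either finding an exact equilibrium is PPAD-complete, or finding a point near one is FIXP$_a$-complete. A graph test tells the four cases apart.

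Finally, for the tractable patterns, every zero-sum game with payoffs in $[-1,1]$ and at most $m$ strategies per player has an $\epsilon$-well-supported equilibrium with supports of size $O(\log m/\epsilon^2)$, independently of the number of players.

## 1 Introduction

Von Neumann and Morgenstern [23] observed that any game becomes zero-sum once a fictitious player is added to settle the accounts. With three or more players, the zero-sum condition therefore gives nothing on its own, and the hardness of Nash equilibria [12, 13, 15] carries over. This raises two questions. *Under which restrictions on who affects whom does the zero-sum condition yield a minmax theorem? And how hard are equilibria under all the other restrictions?*

The standard answer to the first question is separability. In a *polymatrix*, or *separable*, game every edge of a graph carries a two-player game. Each node uses one strategy on all her edges and adds up her payoffs. Following Bregman and Fokin [8], Daskalakis and Papadimitriou [14] studied the *pairwise zero-sum* case, where every edge is zero-sum, and obtained three properties:

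1. mixtures of Nash equilibria are Nash equilibria;
2. an exact equilibrium can be found in polynomial time;
3. the time averages of no-regret play approach equilibrium.

Cai and Daskalakis [11] showed that it is enough for the total payoff to be zero. Their main theorem is a collapse: a separable zero-sum game is payoff equivalent to one whose edges are all constant-sum. Since three-player zero-sum games are hard, they regarded separable games as essentially the limit of tractability. The later treatment in [10], and the extensions to weighted games [18] and Markov games [24], keep the assumption that interactions are pairwise.

**Games That Are Not Separable.** Consider a market of traders and brokers. A trader's income is some function of her order and of her brokers' quotes. A broker's income is some function of her quote and of her clients' orders. Money only changes hands, so the game is zero-sum. Nothing in this description makes an income a sum over counterparties. We have a graphical game [17] on a bipartite graph, and the theorem of [11] does not apply to it as given.

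To treat such games together with separable ones, we give each player a list of sets of players, her *scopes*. Her payoff is a sum of arbitrary functions, one of the strategies in each scope. The lists form a *pattern*. A player *sees* a set if it lies inside one of her scopes. The pattern is *private* if, whenever a pair $\{u,v\}$ is seen by $u$ or by $v$, no third player sees it. Every polymatrix pattern is private. The pattern of graphical games on a graph is private exactly when the graph has no triangle.

Below, $n$ is the number of players, $m\ge2$ bounds the number of strategies of each, and $P_u$ is the payoff of player $u$.

**Theorem 1.1.** *For every zero-sum game with a private pattern there are matrices $B^{u,v}=-(B^{v,u})^T$ and functions $N_u$ such that*
$$P_u(s)=\sum_{v\ne u}B^{u,v}(s_u,s_v)+N_u(s_{-u})\qquad\text{for all } u \text{ and } s.$$
*The matrices can be computed in polynomial time from the payoffs at $O(n^2m^2)$ pure profiles, without knowing the pattern. If the game is separable, or is graphical on a graph with no cycle of length three or four, then every $N_u$ is constant.*

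When the $N_u$ are constant, adding each to one matrix of its player gives a payoff-equivalent game with constant-sum edges. This recovers the main theorem of [11]. In general $N_u$ is not constant, but player $u$ cannot affect it. So in our market, conservation of money alone forces every incentive to be a sum over counterparties.

**Corollary 1.1.** *Zero-sum games with a private pattern have properties (1), (2) and (3). In particular, so do all zero-sum graphical games on triangle-free graphs.*

The running time in (2) is polynomial even if the degrees are unbounded and the payoff tables, now exponentially large, are available only through an oracle.

**Allowing Third Parties.** We next ask what happens when privacy fails. Call a set containing $u$ *live for $u$* if both $u$ and some other player see it. Draw an arc $v\to u$ when $\{u,v\}$ is live for $u$, and call the arc *free* if a third player sees $\{u,v\}$. A *knot* is a set of three players, all in one strongly connected component of this digraph, that is live for one of them.

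**Theorem 1.2.** *Fix a pattern, and consider the zero-sum games with this pattern, with rational payoffs and any number of strategies. Exactly one of the following holds.*

- ***Type I.** There is no free arc. Then properties (1), (2) and (3) hold.*
- ***Type II.** There are free arcs, but none lies on a directed cycle. Then an exact equilibrium can be found in polynomial time.*
- ***Type III.** Some free arc lies on a directed cycle, and there is no knot. Then rational equilibria exist, and finding one is PPAD-complete.*
- ***Type IV.** There is a knot. Then some game has no rational equilibrium, and finding a point within a given distance of an equilibrium is FIXP$_a$-complete.*

*For every pattern of type II, III or IV, there is a game violating both (1) and (3).*

Type I means private, so the hypothesis of Theorem 1.1 cannot be replaced by any weaker condition on the pattern. For graphical games only the two extremes occur: a graph is of type I if it is triangle-free, and of type IV otherwise.

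Games of type II need not be strategically equivalent to any polymatrix game. For instance, two players may play a zero-sum game whose matrix is an arbitrary function of the strategies of many upstream players. Tractability persists when the number of players grows.

**Theorem 1.3.** *Given a pattern of type I or II, the payoff tables of a zero-sum game with this pattern, and $\epsilon\in(0,1)$, an $\epsilon$-well-supported equilibrium can be computed in time polynomial in the size of the game and in $\log(1/\epsilon)$.*

For type II the approximation is unavoidable here, since every exact equilibrium may need exponentially many bits (Remark 4.1).

**Simple Strategies.** Two-player zero-sum games have a further property: nearly optimal play needs only $O(\log m/\epsilon^2)$ pure strategies [1, 19]. For $n$ players, the general bound of Babichenko, Barman and Peretz [6] is $O(\log(nm/\epsilon)/\epsilon^2)$. Arieli and Babichenko [5] remove the dependence on $n$ by excusing a small fraction of the players from the equilibrium condition. For our tractable patterns nobody needs to be excused, whatever the degrees. To our knowledge this is new even for pairwise zero-sum games.

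**Theorem 1.4.** *Consider a zero-sum game with a pattern of type I or II and payoffs in $[-1,1]$. For every $\epsilon>0$ and every integer $k\ge1152\ln(4m)/\epsilon^2$, it has an $\epsilon$-well-supported equilibrium in which all probabilities are multiples of $1/k$. Given rational payoff tables, one can be found in expected time polynomial in the size of the game and in $k$.*

For small fixed $\epsilon$, supports of size $\Omega(\log m)$ are needed already with two players [1].

**Earlier Work and Techniques.** Our patterns are essentially the directed hypergraphs of Arditti, Como and Fagnani [4]. They, and earlier Babichenko and Tamuz [7], obtained local decompositions of *potential* games. We use the Möbius expansion familiar from the Hammersley–Clifford theorem. For separable games, its second-order term gives Lemma 3.1 of [11]. Our reductions build on imitation games [20] and on letting one player act for several agents, as in [13]. The new ingredient there is a wire that transmits best responses exactly along any directed path. Theorem 1.4 adapts Harvey's use of the local lemma for matrices with bounded row and column sums [16], and the zero-sum condition supplies the column bound. A connection between simple equilibria and discrepancy appears in [5].

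Theorem 1.2 concerns the worst case over all payoff tables. Conditions on the values of the payoffs are a separate matter. Some give tractability, as the Minty condition does [2], and some do not, as with two competing teams [3].

## 2 Definitions

A game has a set $V$ of $n\ge2$ players, strategy sets $[m_u]=\{1,\dots,m_u\}$, and payoffs $P_u$ on pure profiles $s$. It is *zero-sum* if $\sum_uP_u(s)=0$ for all $s$. Two games are *strategically equivalent* if, for each $u$, the difference between her two payoff functions does not depend on $s_u$.

A mixed profile is an *$\epsilon$-approximate equilibrium* if no player gains more than $\epsilon$ by deviating. It is *$\epsilon$-well-supported* if every pure strategy in use is within $\epsilon$ of a best response. The *regret* of a player in a sequence of $T$ mixed profiles is the most she could gain in total by using one fixed strategy throughout. Property (3) says that if all regrets are $o(T)$, then the players' average strategies form an $o(1)$-approximate equilibrium.

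**Definition 2.1. (Pattern)** A pattern gives each player $u$ a nonempty list $\mathcal K_u$ of subsets of $V$, which need not contain $u$. A game *has* this pattern if
$$P_u(s)=\sum_{S\in\mathcal K_u}f_{u,S}(s_S)$$
for some tables $f_{u,S}$. Player $u$ *sees* $R\subseteq V$ if $R\subseteq S$ for some $S\in\mathcal K_u$.

In a polymatrix game the scopes of $u$ are the edges at $u$ (the empty set, if she is isolated). In a graphical game her only scope is her closed neighborhood. As input, a game is given by listing its strategies and its rational tables.

**Definition 2.2. (Influence Digraph)** A set $R\ni u$ is *live for $u$* if $u$ and at least one other player see it. For $v\neq u$, the influence digraph has an arc $v\to u$ if $\{u,v\}$ is live for $u$. The arc is *free* if a player outside $\{u,v\}$ sees this pair, and *tied* otherwise. A *component* is a strongly connected component. A *knot* is a three-element subset of a component that is live for one of its members.

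If $v\to u$ is tied, then exactly $u$ and $v$ see the pair.

A knot always yields a free arc on a cycle. Indeed, let $\{u,v,w\}$ be seen by $u$ and by $h\ne u$, and name the players so that $h\ne w$. Then $w\to u$ is free and lies inside a component. The four types therefore partition the patterns, and the type can be computed in polynomial time.

We use the following known results.

- **(K1)** Pairwise zero-sum polymatrix games have properties (1)–(3) [14, 11]. If all regrets are at most $g(T)$, the averages form an $n\,g(T)/T$-approximate equilibrium [11, Lemma 3.6].
- **(K2)** Rational polymatrix games have rational equilibria of polynomial length. Finding one is in PPAD [13, 15], and is PPAD-hard already for two players [12]. PPAD is closed under polynomial-time Turing reductions [9].
- **(K3)** For each fixed $n\ge3$, the following problem is FIXP$_a$-complete [15]: given an $n$-player game and $\epsilon>0$ in binary, find a point within $\ell_\infty$-distance $\epsilon$ of an equilibrium. Some three-player game with rational payoffs has no rational equilibrium [22].

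## 3 Private Patterns

We prove the collapse in Section 3.1, derive the minmax properties in Section 3.2, and show in Section 3.3 that privacy is necessary.

**3.1 The Transformation.** For a function $P$ on pure profiles and a set $R\subseteq V$, let
$$P^R(s)=\sum_{Q\subseteq R}(-1)^{|R\setminus Q|}\,P(s_Q,\mathbf 1),$$
where $(s_Q,\mathbf 1)$ is the profile in which the players outside $Q$ switch to strategy 1. The function $P^R$ depends only on $s_R$ and is linear in $P$. Möbius inversion gives $P=\sum_RP^R$.

Let $v\in R$. Pairing $Q$ with $Q\cup\{v\}$ shows that $P^R(s)=0$ if $s_v=1$, and that $P^R\equiv0$ if $P$ does not depend on $s_v$. In a zero-sum game with a given pattern we therefore have
$$P_u^R\equiv0\ \text{ unless $u$ sees $R$},\qquad\qquad \sum_{u\in V}P_u^R\equiv0.\tag{3.1}$$
So every term of a payoff must be paid for by other players who see the same set. This restricts the terms that a player can influence. The proof of the next lemma is in Appendix A.

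**Lemma 3.1.** *Consider a zero-sum game with any pattern. Let $u\in R$ and $P_u^R\not\equiv0$.*

*(a) Every subset of $R$ containing $u$ is live for $u$. In particular, $v\to u$ is an arc for every $v\in R\setminus\{u\}$.*

*(b) If one of these arcs $v\to u$ is tied, then $P_v^R=-P_u^R$, and $w\to u$ is free for every $w\in R\setminus\{u,v\}$.*

*Proof of Theorem 1.1:* In a private pattern all arcs are tied. By Lemma 3.1, $P_u^R\equiv0$ whenever $u\in R$ and $|R|\ge3$. The lemma also gives $P_u^{\{u,v\}}=-P_v^{\{u,v\}}$ for all $u\ne v$. Define
$$B^{u,v}=P_u^{\{u,v\}}+P_u^{\{v\}}-P_v^{\{u\}},\qquad N_u=P_u^{\emptyset}+\sum_{R\not\ni u,\ |R|\ge2}P_u^R .$$
Then $B^{u,v}(s_u,s_v)+B^{v,u}(s_v,s_u)=0$, and $N_u$ does not depend on $s_u$. By (3.1), $-\sum_{v\ne u}P_v^{\{u\}}=P_u^{\{u\}}$. Hence
$$\sum_{v\ne u}B^{u,v}+N_u=\sum_RP_u^R=P_u .$$
The formula for $B^{u,v}$ uses only profiles in which all players other than $u$ and $v$ play strategy 1. This gives the claim about computation.

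It remains to show that $N_u$ is constant in the two special cases. If it is not, then by (3.1) some pair $\{v,w\}$ not containing $u$ is seen by $u$ and by another player $h$. In a separable game $u$ sees no such pair. In a graphical game $v$ and $w$ are neighbors of $u$. If $h\in\{v,w\}$, then $u,v,w$ form a triangle. Otherwise $u,v,h,w$ form a cycle of length four. ∎

**Remark 3.1.** The functions $N_u$ cannot be dropped. On the cycle $1,2,3,4$, with strategies $\pm1$, take
$$P_1=s_1s_2+s_2s_4,\qquad P_2=-s_1s_2,\qquad P_3=-s_2s_4,\qquad P_4=0.$$
This zero-sum graphical game is not payoff equivalent to any polymatrix game, because $P_1^{\{2,4\}}\not\equiv0$.

**3.2 The Minmax Properties.** The term $N_u$ cancels whenever two strategies of $u$ are compared against the same opponents. So the given game and the pairwise zero-sum game $(B^{u,v})$ have the same exact and approximate equilibria, and the same regrets along every sequence of profiles. Corollary 1.1 follows from (K1), with the same rate $n\,g(T)/T$.

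**3.3 Privacy Is Necessary.**

**Lemma 3.2.** *Every pattern with a free arc admits a zero-sum game violating (1) and (3).*

*Proof:* Let $v\to u$ be free, and let $h\notin\{u,v\}$ see the pair. Give $u$ and $v$ two strategies and everyone else one. Player $h$ pays $u$ one unit if $s_u=s_v$, and there are no other payoffs.

Both $(1,1)$ and $(2,2)$ are equilibria. If $u$ and $v$ each play $(2/3,1/3)$, however, $u$ gains $2/3-5/9=1/9$ by switching to strategy 1. This refutes (1). The periodic sequence $(1,1),(1,1),(2,2),\dots$ consists of equilibria, so nobody has positive regret. Its averages converge to the profile just considered, which refutes (3). ∎

## 4 Patterns without Knots

List the components so that every arc between two of them points from the earlier to the later. Define the *gain* of player $u$ by
$$G_u(s)=P_u(s)-P_u(1,s_{-u})=\sum_{R\ni u}P_u^R(s).$$
Replacing payoffs by gains gives a strategically equivalent game.

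**4.1 Solving One Component at a Time.** The following lemma is proved in Appendix B.

**Lemma 4.1.** *Consider a zero-sum game whose pattern has no knot. Let $C$ be a component, and fix mixed strategies for all earlier components. For $u\in C$, the gain $G_u$ does not depend on later components, and its expectation over the earlier ones has the form*
$$b_u(s_u)+\sum_{v\in C\setminus\{u\}}D^{u,v}(s_u,s_v),\qquad D^{u,v}(\cdot,1)=0.\tag{4.1}$$
*For rational data, the coefficients can be computed in polynomial time. If the pattern has type I or II, then $D^{u,v}=-(D^{v,u})^T$.*

We call (4.1) the *component game*. It becomes a polymatrix game when a new player with a single strategy pays the terms $b_u$. For types I and II this game is pairwise zero-sum.

Solving the component games in order gives an equilibrium of the whole game, since later choices do not change earlier gains. For a fixed pattern there is a bounded number of steps, and each increases the length of the numbers polynomially. By (K1), this proves the claim of Theorem 1.2 for type II. By (K2), it proves rationality and membership in PPAD for type III.

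*Proof of Theorem 1.3:* Let $U\geq1$ bound the sum of the absolute values of all table entries, so that $|G_u|\le2U$. Put $q=\lceil8Unm/\epsilon\rceil$. Process the components in order. For each, form the component game from the strategies already fixed, and compute an exact equilibrium by (K1). Round every probability down to a multiple of $1/q$, give each player's remaining mass to a strategy in her support, and fix the result.

Rounding does not enlarge supports, and it moves each mixed strategy by at most $2m/q$ in $\ell_1$. The expected gain of a pure strategy therefore changes by at most $2U\cdot n\cdot2m/q\le\epsilon/2$. Every strategy in use is thus within $\epsilon$ of a best response.

Errors do not accumulate, because each component responds to the *rounded* strategies of the earlier ones. These have denominator $q$, so every component game has length polynomial in the size of the input and in $\log(1/\epsilon)$. ∎

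**Remark 4.1.** Exact equilibria of type II can be exponentially long. Take levels $0,\dots,d$, each with two pairs of players $(e,y)$, where $s_e\in\{-1,1\}$ and $s_y\in\{0,1\}$. In each pair $y$ pays $e$ the amount $s_e(\pi-s_y)$. Here $\pi=1/2$ at level 0, and otherwise $\pi$ is the product of the strategies of the two $y$-players of the previous level. The arcs within a pair are tied, and all other arcs lead to the next level.

Suppose that $\mathbb E\pi\in(0,1)$. If $\Pr[s_y=1]<\mathbb E\pi$ in an equilibrium, then $e$ plays $1$ and so $y$ plays $1$, a contradiction. The opposite inequality fails in the same way. By induction, $\Pr[s_y=1]=2^{-2^d}$ at level $d$ in every equilibrium.

**4.2 Simple Strategies.** For Theorem 1.4 we replace rounding by sampling. A union bound over the players would introduce $\log n$. Instead we use that bounded payoffs limit the total influence *on* each player. In a pairwise zero-sum game they then also limit the total influence *of* each player, and this suffices for the local lemma. The details are in Appendix C.

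**Lemma 4.2.** *Suppose that the payoffs (4.1) lie in $[-2,2]$ and that $D^{u,v}=-(D^{v,u})^T$. For every integer $k\ge1152\ln(4m)/\epsilon^2$, the component game has an $\epsilon$-well-supported equilibrium whose probabilities are multiples of $1/k$. For rational data, one can be found in expected time polynomial in the size of the game and in $k$.*

If payoffs lie in $[-1,1]$, then gains lie in $[-2,2]$. Applying Lemmas 4.1 and 4.2 to the components in order proves Theorem 1.4.

## 5 Free Arcs on Cycles

We now prove the hardness claims of Theorem 1.2. A free arc $w\to u$ lets us give $u$ any payoff against $w$, at a third player's expense. We want to carry the best response of $u$ back to $w$ along the rest of the cycle. The difficulty is that the cycle may contain tied arcs, where rewarding one endpoint distorts the incentives of the other. For type IV these distortions must cancel exactly.

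**5.1 Gadgets.** We build games from *agents*, each owned by a player and each with its own strategy set. A pure strategy of a player chooses a strategy for every agent she owns. A player with no agents has a single strategy.

A *transfer* is a function of the strategies of some agents with distinct owners. It is paid by one player to another, and both must see the set of these owners. Each payoff is the net amount received. The resulting game is zero-sum and has the given pattern.

A transfer involves at most one agent of each player. Its expectation therefore depends only on the marginal distributions $x_a$ of the agents, and each player can optimize her agents separately. The *payoff vector* of an agent $a$ lists, for each strategy of $a$, her owner's expected net income from the transfers involving $a$. Write
$$x\lhd z\quad\text{if every $i$ with $x(i)>0$ maximizes $z(i)$.}$$
In an equilibrium, $x_a\lhd z$ whenever $z$ is the payoff vector of $a$. For probability vectors $x$ and $y$,
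$$x\lhd y-x\quad\text{implies}\quad x=y.\tag{5.1}$$
Indeed, if $x\neq y$, the maximum of $y-x$ is positive. Then $y>x$ on the whole support of $x$, which is impossible.

For agents $a,b$ with the same strategy set, let $I(a,b)$ be 1 if they choose the same strategy and 0 otherwise.

Let $w\to u$ be a free arc on a cycle, and let $u=u_0\to u_1\to\dots\to u_r=w$ be a simple path. A *wire from $u$ to $w$* has agents $a_0,\dots,a_r$ with a common strategy set, where $u_j$ owns $a_j$. Its *input* is $a_0$ and its *output* is $a_r$. It has the following transfers.

- For $j=1,\dots,r$, player $u_j$ receives $I(a_{j-1},a_j)$. If $u_{j-1}\to u_j$ is tied, then $u_{j-1}$ pays. If it is free, a third player who sees the pair pays.
- Player $u$ receives $c\cdot I(a_0,a_r)$ from a third player who sees $\{u,w\}$.

The next lemma, proved in Appendix D, chooses the constant $c$.

**Lemma 5.1.** *There is $c\in\{0,1\}$, depending only on the path, with the following property. Suppose that transfers outside the wire affect the payoff vector of no agent of the wire except its input. If $z$ is their contribution to that vector in an equilibrium, then $x_{a_r}\lhd z$.*

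**5.2 Simulating Two Players.** Let $w\to u$ be a free arc on a cycle, and let $h\notin\{u,w\}$ see the pair. Take a two-player game with payoffs $T_1,T_2$, each written with its own player's strategy first. For $p=1,2$, build a wire from $u$ to $w$ on the strategy set of player $p$, with input $\alpha_p$ and output $\beta_p$. Let $h$ pay $u$ the transfers $T_1(\alpha_1,\beta_2)$ and $T_2(\alpha_2,\beta_1)$.

Player $w$ neither pays nor receives these transfers, and they involve no agent of $h$. So Lemma 5.1 applies, and in every equilibrium
$$x_{\beta_1}\lhd T_1(\cdot,x_{\beta_2}),\qquad x_{\beta_2}\lhd T_2(\cdot,x_{\beta_1}).$$
Thus $(x_{\beta_1},x_{\beta_2})$ is an exact equilibrium of the given game. Each player owns at most two agents and the pattern is fixed, so the construction has polynomial size. With (K2) and Section 4.1, this settles type III.

**5.3 Simulating Three Players.** Let $\{u,v,w\}$ be a knot, seen by $u$ and by $h\notin\{u,w\}$. Then $w\to u$ is a free arc on a cycle. Take a three-player game with at most $k$ strategies per player and payoffs $T_p(i_p,i_{p+1},i_{p+2})$, scaled to $[0,1]$. Indices are taken modulo 3.

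For each $p$, build a wire from $u$ to $w$ on the strategy set of player $p$, with input $\alpha_p$ and output $\beta_p$. On the same strategy set, give $v$ an agent $\gamma_p$ and give $u$ an agent $\delta_p$. Let $h$ pay $u$ the transfers
$$T_p(\alpha_p,\beta_{p+1},\gamma_{p+2})\qquad\text{and}\qquad(k+1)\bigl(I(\delta_p,\beta_p)-I(\delta_p,\gamma_p)\bigr).$$
We complete the construction so that every equilibrium satisfies
$$x_{\gamma_p}\lhd x_{\beta_p}-x_{\gamma_p}.\tag{5.2}$$

- Suppose that $h\ne v$. Then $v\to u$ is also a free arc on a cycle. Make $\delta_p$ and $\gamma_p$ the input and output of a new wire from $u$ to $v$. Player $v$ neither pays nor receives the transfers displayed above, so Lemma 5.1 gives (5.2).
- Suppose that $h=v$. Then we add nothing. The payoff vector of $\gamma_p$ is $(k+1)x_{\delta_p}$ minus a vector with entries in $[0,1]$. Its largest entry is at least $(k+1)/k-1>0$, and its entries outside the support of $x_{\delta_p}$ are at most 0. So the support of $x_{\gamma_p}$ lies in that of $x_{\delta_p}$. Since $x_{\delta_p}\lhd x_{\beta_p}-x_{\gamma_p}$, we obtain (5.2).

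By (5.1), $x_{\gamma_p}=x_{\beta_p}$. Lemma 5.1, applied to the wires from $u$ to $w$, now gives
$$x_{\beta_p}\lhd T_p(\cdot,x_{\beta_{p+1}},x_{\beta_{p+2}})\qquad(p=1,2,3).$$
So three marginals of the strategy of $w$ form an exact equilibrium of the given game.

Each player owns at most six agents, so the construction has polynomial size. Each marginal probability is a sum of at most $k^6$ coordinates. A point within $\epsilon/k^6$ of an equilibrium therefore yields a point within $\epsilon$ of an equilibrium of the given game, and a rational equilibrium yields a rational one. By (K3) we get FIXP$_a$-hardness, and a game with no rational equilibrium. Membership in FIXP$_a$ also follows from (K3), because for a fixed pattern the normal form has polynomial size.

This settles type IV. Together with Corollary 1.1, Lemma 3.2 and Sections 4.1 and 5.2, it proves Theorem 1.2. ∎

## References

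[1] Althöfer, I.: On Sparse Approximations to Randomized Strategies and Convex Combinations. Linear Algebra and its Applications 199 (1994).

[2] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B. H.: A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition. arXiv:2504.03432 (2025).

[3] Anagnostides, I., Panageas, I., Sandholm, T., Yan, J.: The Computational Complexity of Team Zero-Sum Games. arXiv:2606.16139 (2026).

[4] Arditti, L., Como, G., Fagnani, F.: Separable Games. arXiv:2003.13128 (2020).

[5] Arieli, I., Babichenko, Y.: Simple Approximate Equilibria in Games with Many Players. In: EC (2017).

[6] Babichenko, Y., Barman, S., Peretz, R.: Simple Approximate Equilibria in Large Games. In: EC (2014).

[7] Babichenko, Y., Tamuz, O.: Graphical Potential Games. Journal of Economic Theory 163 (2016).

[8] Bregman, L. M., Fokin, I. N.: On Separable Non-Cooperative Zero-Sum Games. Optimization 44(1) (1998).

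[9] Buss, S. R., Johnson, A. S.: Propositional Proofs and Reductions between NP Search Problems. Annals of Pure and Applied Logic 163(9) (2012).

[10] Cai, Y., Candogan, O., Daskalakis, C., Papadimitriou, C. H.: Zero-Sum Polymatrix Games: A Generalization of Minmax. Mathematics of Operations Research 41(2) (2016).

[11] Cai, Y., Daskalakis, C.: On Minmax Theorems for Multiplayer Games. In: SODA (2011).

[12] Chen, X., Deng, X., Teng, S.-H.: Settling the Complexity of Computing Two-Player Nash Equilibria. Journal of the ACM 56(3) (2009).

[13] Daskalakis, C., Goldberg, P. W., Papadimitriou, C. H.: The Complexity of Computing a Nash Equilibrium. SIAM Journal on Computing 39(1) (2009).

[14] Daskalakis, C., Papadimitriou, C. H.: On a Network Generalization of the Minmax Theorem. In: ICALP (2009).

[15] Etessami, K., Yannakakis, M.: On the Complexity of Nash Equilibria and Other Fixed Points. SIAM Journal on Computing 39(6) (2010).

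[16] Harvey, N. J. A.: A Note on the Discrepancy of Matrices with Bounded Row and Column Sums. Discrete Mathematics 338(4) (2015).

[17] Kearns, M., Littman, M. L., Singh, S.: Graphical Models for Game Theory. In: UAI (2001).

[18] Leonardos, S., Piliouras, G., Spendlove, K.: Exploration-Exploitation in Multi-Agent Competition: Convergence with Bounded Rationality. In: NeurIPS (2021).

[19] Lipton, R. J., Young, N. E.: Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory. In: STOC (1994).

[20] McLennan, A., Tourky, R.: Imitation Games and Computation. Games and Economic Behavior 70(1) (2010).

[21] Moser, R. A., Tardos, G.: A Constructive Proof of the General Lovász Local Lemma. Journal of the ACM 57(2) (2010).

[22] Nash, J.: Non-Cooperative Games. Annals of Mathematics 54(2) (1951).

[23] von Neumann, J., Morgenstern, O.: Theory of Games and Economic Behavior. Princeton University Press (1944).

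[24] Park, C., Zhang, K., Ozdaglar, A.: Multi-Player Zero-Sum Markov Games with Networked Separable Interactions. arXiv:2307.09470 (2023).

# Deferred Proofs

## A The Terms of a Zero-Sum Game

*Proof of Lemma 3.1:* By (3.1), $u$ sees $R$, and $P_h^R\not\equiv0$ for some $h\ne u$. Then $h$ sees $R$ as well. Both players see every subset of $R$, which proves (a).

If $v\to u$ is tied, nobody except $u$ and $v$ sees $\{u,v\}$, so nobody else sees $R$. Hence $h=v$, and (3.1) reduces to $P_u^R+P_v^R\equiv0$. For $w\in R\setminus\{u,v\}$, player $v$ is a third player who sees $\{u,w\}$. So the arc $w\to u$ is free. ∎

## B The Component Game

*Proof of Lemma 4.1:* Let $u\in C$, and let $P_u^R$ be a nonzero term of $G_u$. By Lemma 3.1(a), every other member of $R$ has an arc to $u$. So $R$ meets no later component. Also $|R\cap C|\le2$, since otherwise $u$ and two other members of $R\cap C$ would form a knot.

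Let $\mathbb E$ denote expectation over the earlier components. Grouping the terms by $R\cap C$ gives (4.1), with
$$b_u=\mathbb E\sum_{R:\,R\cap C=\{u\}}P_u^R,\qquad D^{u,v}=\mathbb E\sum_{R:\,R\cap C=\{u,v\}}P_u^R .$$
Each term of $D^{u,v}$ vanishes when $s_v=1$.

It follows that $b_u(i)$ is the value of $\mathbb EG_u$ when $u$ plays $i$ and the rest of $C$ plays 1. Likewise, $D^{u,v}(i,j)$ is the change in this value when $v$ switches to $j$. These values are sums of expectations of explicit tables under a product distribution, so they can be computed in polynomial time.

For types I and II every arc inside $C$ is tied. Let $R\cap C=\{u,v\}$. If either $P_u^R$ or $P_v^R$ is nonzero, Lemma 3.1 shows that their sum is zero. Summing over $R$ gives $D^{u,v}=-(D^{v,u})^T$. ∎

## C Simple Strategies

We use the local lemma in the form of Moser and Tardos [21]. Consider finitely many events, each determined by a subset of a finite family of independent random variables. Suppose that there are weights $\omega(E)\in(0,1)$ with
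$$\Pr[E]\le\omega(E)\prod_{E'}\bigl(1-\omega(E')\bigr)\tag{C.1}$$
for every event $E$, where $E'$ ranges over the other events sharing a variable with $E$. Then some outcome avoids all the events. Repeatedly resampling the variables of an event that occurs finds such an outcome, after at most $\sum_E\omega(E)/(1-\omega(E))$ resamplings in expectation.

*Proof of Lemma 4.2:*

**Influences.** For distinct $u,v\in C$ and a strategy $i$ of $u$, let
$$\rho(u,i,v)=\tfrac14\Bigl(\max_jD^{u,v}(i,j)-\min_jD^{u,v}(i,j)\Bigr).$$
The strategies $s_v$ in (4.1) can be chosen independently, and the sum stays in $[-2,2]$. Hence
$$\sum_v\rho(u,i,v)\le1\qquad\text{for all }u,i.\tag{C.2}$$
Since $D^{v,u}(j,1)=0$, we have $|D^{u,v}(i,j)|=|D^{v,u}(j,i)|\le4\rho(v,j,u)$. Therefore $\rho(u,i,v)\le\sum_j\rho(v,j,u)$. Summing over $u$ and $i$, and using (C.2), gives
$$\sum_{u,i}\rho(u,i,v)\le m^2\qquad\text{for all }v.\tag{C.3}$$

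For each integer *level* $\ell\ge0$, put
$$L(u,i,\ell)=\{v:2^{-\ell-1}<\rho(u,i,v)\le2^{-\ell}\}.$$
By (C.2), $\sum_\ell|L(u,i,\ell)|\,2^{-\ell}\le2$. By (C.3), each player belongs to $L(u,i,\ell)$ for at most $2^{\ell+1}m^2$ pairs $(u,i)$.

**Sampling.** Let $x$ be an exact equilibrium of the component game. Independently for each $v$, let $y_v$ be the empirical distribution of $k$ independent samples from $x_v$. Put $\theta=\epsilon/12$. For each triple $(u,i,\ell)$ with $N=|L(u,i,\ell)|\ge1$, let $E(u,i,\ell)$ be the event
$$\Bigl|\sum_{v\in L(u,i,\ell)}\sum_jD^{u,v}(i,j)\bigl(y_v(j)-x_v(j)\bigr)\Bigr|>\theta\bigl(N2^{-\ell}+2^{-\ell/2}\bigr).$$

Suppose that none of these events occurs. Players with $\rho(u,i,v)=0$ do not affect the payoff of strategy $i$ of $u$. So this payoff differs between $x$ and $y$ by at most
$$\theta\Bigl(2+\sum_{\ell\ge0}2^{-\ell/2}\Bigr)<6\theta=\epsilon/2.$$
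Every strategy used by $y_u$ is used by $x_u$, and so is a best response to $x$. Hence $y$ is $\epsilon$-well-supported.

**Avoiding the Events.** The sum in $E=E(u,i,\ell)$ consists of $kN$ independent centered terms, each ranging over an interval of length at most $4\cdot2^{-\ell}/k$. By assumption, $k\theta^2/8\ge\ln(4m)$. Hoeffding's inequality gives
$$\Pr[E]\le2\exp\Bigl(-\frac{k\theta^2}{8}\cdot\frac{(N+2^{\ell/2})^2}{N}\Bigr)\le2\,(4m)^{-N}\,(16m^2)^{-2^{\ell/2}}.$$
Since $2^{\ell/2}\ge1+\ell/3$ and $16m^2\ge64$, this implies
$$\Pr[E]\le2^{-N}\omega(E),\qquad\text{where }\ \omega(E)=\frac{4^{-\ell}}{8m^2}.$$

For a fixed $v$, the events involving $y_v$ have total weight at most
$$\sum_{\ell\ge0}2^{\ell+1}m^2\cdot\frac{4^{-\ell}}{8m^2}=\frac12 .$$
The product of $1-\omega(E')$ over these events is therefore at least $1/2$. As $E$ involves $N$ of the variables $y_v$, condition (C.1) holds, and the desired $y$ exists.

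For rational data, $x$ can be computed by (K1). There are at most $n^2m$ events. Their total weight is at most $n/2$, and each weight is below $1/2$. So the expected number of resamplings is at most $n$. ∎

## D The Wire

*Proof of Lemma 5.1:* We first prove a statement about vectors.

**Claim.** *Let $r\ge0$, let $t_0,\dots,t_{r-1}\in\{0,1\}$, and put $t_r=0$. There is $c\in\{0,1\}$, depending only on these numbers, with the following property. If $x_{-1}$ is a real vector and $x_0,\dots,x_r$ are probability vectors with*
$$x_j\lhd x_{j-1}-t_jx_{j+1}\qquad(0\le j\le r),\tag{D.1}$$
*where the last condition reads $x_r\lhd x_{r-1}$, then $x_r\lhd x_{-1}-c\,x_r$.*

We use induction on $r$. For $r=0$, take $c=0$. Let $r\ge1$. Every $i$ in the support of $x_r$ maximizes $x_{r-1}$, and so lies in the support of $x_{r-1}$.

*Case $t_{r-1}=0$.* The vectors $x_0,\dots,x_{r-1}$ satisfy a shorter system of the form (D.1). By induction, $x_{r-1}\lhd x_{-1}-c'x_{r-1}$ with $c'\in\{0,1\}$. Every $i$ in the support of $x_r$ thus maximizes both $x_{-1}-c'x_{r-1}$ and $x_{r-1}$. It therefore maximizes $x_{-1}$, and we take $c=0$.

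*Case $t_{r-1}=1$.* The inclusion of supports and (D.1) for $j=r-1$ give $x_r\lhd x_{r-2}-x_r$. If $r=1$, this is the claim with $c=1$. If $r\ge2$, then $x_r=x_{r-2}$ by (5.1). Every $i$ in the support of $x_{r-2}$ then maximizes $x_{r-1}$. By (D.1) it also maximizes $x_{r-3}-t_{r-2}x_{r-1}$. Hence $x_{r-2}\lhd x_{r-3}$.

So $x_0,\dots,x_{r-2}$ satisfy the shorter system in which $t_{r-2}$ is replaced by 0. We take $c$ from that system. Its conclusion for $x_{r-2}$ is the required conclusion for $x_r$. This proves the claim.

Now consider a wire. For $j<r$, let $t_j=1$ if $u_j\to u_{j+1}$ is tied and $t_j=0$ if it is free. Take $c$ from the claim. A transfer paid by a third player involves none of her agents, so it does not enter their payoff vectors. Given an equilibrium, put $x_j=x_{a_j}$ and $x_{-1}=z+c\,x_r$. The payoff vector of $a_j$ is then $x_{j-1}-t_jx_{j+1}$, so (D.1) holds. The claim gives $x_r\lhd x_{-1}-c\,x_r=z$. ∎
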